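# How much of the objective range does the Northwest corner rule see?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the Northwest corner rule returns almost the same objective value under all row and column permutations of a transportation instance. Must all feasible solutions then have almost the same value? And how much is lost in this conclusion?

For instances with $m$ sources and positive supplies and demands, we show that the range of all feasible values is at most $(2/3+o(1))m$ times the range of the Northwest corner values. We construct instances, with any number $n\ge 2m-2$ of sinks, which show that the constant $2/3$ cannot be improved. This gives an asymptotically sharp quantitative form of the sum matrix theorem of Klinz and Woeginger. For the axial three-index problem, no finite factor exists.

*Keywords:* Transportation problem; Northwest corner rule; sum matrix; stability; worst-case analysis.

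## 1 Introduction

An instance $I=(C,a,b)$ of the transportation problem consists of supplies $a_1,\dots,a_m>0$, demands $b_1,\dots,b_n>0$ with the same total, and a real $m\times n$ cost matrix $C$. A feasible solution is a non-negative matrix $x$ with row sums $a_i$ and column sums $b_j$, and its cost is $\sum_{i,j}c_{i,j}x_{i,j}$. We identify sources with rows and sinks with columns, and we call $a_i$ and $b_j$ their *sizes*.

The *Northwest corner rule* has the following standard description. Given an ordering $\sigma$ of the rows, lay them out from the origin as consecutive intervals of lengths $a_i$. Do the same with an ordering $\tau$ of the columns. Then let $x_{i,j}$ be the length of the overlap of row $i$ and column $j$. We write $F(\sigma,\tau)$ for the cost of this solution, and we compare two quantities.

- The *range* $R(I)$ is the difference between the largest and the smallest cost of a feasible solution.
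- The *spread* $W(I)$ is the difference between the largest and the smallest value of $F(\sigma,\tau)$.

Clearly $W(I)\le R(I)$. Neither quantity changes if the instance is transposed, or if a *sum matrix* $(u_i+v_j)$ is added to $C$. In particular, it makes no difference whether negative costs are allowed.

Klinz & Woeginger [5] proved that some permutation makes the rule miss the optimum unless $C$ is a sum matrix. The proof of their Lemma 3.3 gives more, as it produces two permutations with different costs. Thus
$$W(I)=0\iff C\text{ is a sum matrix}\iff R(I)=0. \tag{1}$$
For fixed $a$ and $b$, the range is a norm on cost matrices modulo sum matrices, so it measures how far $C$ is from being a sum matrix. How far can (1) be strengthened? Does a small spread force a small range, with a factor that does not depend on the supplies and demands? This does not follow from (1), since the sizes may differ by arbitrarily many orders of magnitude.

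We determine the best factor asymptotically. In Section 2 we construct, for all $m\ge3$ and $n\ge 2m-2$, an instance with $R(I)>0$ and
$$R(I)\ \ge\ \left(\tfrac23m-1\right)W(I).$$
In Section 3 we prove the explicit bound $R(I)\le 12(m-1)W(I)$ for all instances. In Section 4 we sharpen it to
$$R(I)\ \le\ \left(\tfrac23m+O(m^{8/9})\right)W(I),$$
where the hidden constant is absolute. By transposition, $m$ may be replaced by $\min\{m,n\}$ in both upper bounds.

Apart from [5], the closest earlier work concerns instances in which all feasible solutions have exactly the same cost. Gilmore, Lawler & Shmoys [3] discuss this property for the traveling salesman problem. Ćustić & Klinz [1, Theorem 3.1] show that an axial $d$-index transportation instance has it if and only if its cost array is a sum of $d$ vectors, one for each index. Does (1) also extend to more indices? Section 2 shows that it fails already for three.

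Hoffman [4] showed that the Northwest corner rule is optimal for Monge matrices, and Luo & Yang [6] bound its error for a fixed ordering in terms of the distance to a Monge matrix. Cuturi [2] uses the permuted Northwest corner solutions as a substitute for the whole transportation polytope. Our results determine how much narrower this substitute can be in a given direction. We are not aware of an earlier quantitative version of (1).

## 2 The lower bound results

In this section we construct instances that hide most of their range from the rule. One huge source forces all other sources into the first and the last column. Small side costs then cancel a quarter of the gain that these two columns could offer together.

Let $k=m-1\ge2$ and $n\ge2k$.

- There are columns $p_1,\dots,p_k$ and $q_1,\dots,q_k$, and $n-2k$ further copies of $p_1$. Every column has size $k$.
- Rows $1,\dots,k$ have size $1$. Row $0$ has size $nk-k$, and all its costs are zero.
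- For $1\le i,l\le k$ we put $c_{i,p_i}=2k-3$ and $c_{i,p_l}=-1$ if $l\ne i$, and we put $c_{i,q_l}=-c_{i,p_l}$.

| $a\backslash b$ | 3 | 3 | 3 | 3 | 3 | 3 |
|---|---|---|---|---|---|---|
| 15 | 0 | 0 | 0 | 0 | 0 | 0 |
| 1 | 3 | −1 | −1 | −3 | 1 | 1 |
| 1 | −1 | 3 | −1 | 1 | −3 | 1 |
| 1 | −1 | −1 | 3 | 1 | 1 | −3 |

Figure 1: The construction for $m=4$ and $n=6$.

**Lemma 2.1** *The constructed instance has $R(I)=2k(2k-3)$ and $W(I)\le 2(3k-4)$.*

*Proof.* Sending every row $i\ge1$ to $p_i$ gives the maximum cost $k(2k-3)$, and sending it to $q_i$ gives the minimum cost $-k(2k-3)$.

Under any orderings, the rows before row $0$ lie inside the first column $j$, and the rows after row $0$ lie inside the last column $j'$. Hence $F(\sigma,\tau)\le\sum_{i=1}^k\max\{c_{i,j},c_{i,j'}\}$. For $l\neq l'$, this sum equals

- $3k-4$ for the pairs $(p_l,p_{l'})$ and $(p_l,q_l)$;
- $3k-6$ for the pair $(p_l,q_{l'})$;
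- $k$ for the pair $(q_l,q_{l'})$;
- $k-2$ for two copies of $p_1$.

So $F(\sigma,\tau)\le3k-4$. The set of column vectors is closed under negation, and therefore also $F(\sigma,\tau)\ge-(3k-4)$. □

For $k\ge2$ we have $3k(2k-3)\ge(2k-1)(3k-4)$, which gives the following theorem.

**Theorem 2.2** *For all $m\ge3$ and $n\ge2m-2$, there is an $m\times n$ instance with $R(I)>0$ and $R(I)\ge(\frac23m-1)W(I)$.* □

In the axial three-index problem, one prescribes the three one-dimensional marginals of a non-negative array $(x_{i,j,l})$. The Northwest corner rule lays out all three axes as intervals, and $x_{i,j,l}$ is the length of the triple overlap.

**Example 2.3** *Take any format with at least two items on each axis. Let the total size be $1$, and let item $1$ have size $1/2$ on every axis. Put $c_{i,j,l}=1$ if at least two of the indices equal $1$, and $c_{i,j,l}=0$ otherwise.*

*Under any orderings, the three items numbered $1$ start at points $s_1\le s_2\le s_3\le1/2$. The points covered by at least two of them form the interval $[s_2,s_2+1/2]$. Hence the rule always returns cost $1/2$.*

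*Now put mass $1/4$ on each of the patterns $(1,1,*)$, $(1,*,1)$, $(*,1,1)$, $(*,*,*)$, where a star is spread proportionally over the other items of its axis. This solution is feasible and has cost $3/4$. Thus the spread is zero, while the range is positive.*

## 3 A linear upper bound

In this section we show that a single row contributes only $O(W)$ to the range, where $W=W(I)$. We first fix some notation. We scale the total size to $1$, write $a(S)$ and $b(Y)$ for the total size of a set of rows or columns, and write $c_i$ for row $i$ of $C$. For a vector $f$ indexed by the columns and for $u>0$, let
$$\|f\|_u=\max\Big\{\sum_j y_j|f_j| \;:\; 0\le y_j\le b_j,\ \sum_jy_j\le u\Big\}.$$
Note that $\|f\|_{tu}\le t\|f\|_u$ for $t\ge1$. A *median* of $f$ is a number $\mu$ such that the columns with $f_j\le\mu$ have total size at least $1/2$, and so do the columns with $f_j\ge\mu$.

Klinz & Woeginger make one row zero and exchange it with its neighbor in the corner. Our first lemma is a block version of their idea.

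**Lemma 3.1** *Let $r$ be a row and $z$ a column. Let $S$ be a sequence of other rows with $a(S)\le b_z$, and let $Y$ be a sequence of other columns with $b(Y)\le a_r$. Lay out $S$ and $Y$ from the origin, and let $x_{i,j}$ be their overlaps. Then*
$$\Big|\sum_{i\in S,\,j\in Y}(c_{i,j}-c_{i,z}-c_{r,j}+c_{r,z})\,x_{i,j}\Big|\le W.$$

*Proof.* By adding a sum matrix we make row $r$ and column $z$ zero. By transposing we may assume $a(S)+a_r\ge b(Y)+b_z$. Take the row ordering $(S,r,\dots)$, and compare the column orderings $(Y,z,\dots)$ and $(z,Y,\dots)$. They differ only on $[0,b(Y)+b_z]$, which is covered by $S$ and $r$. On this interval, the first ordering incurs exactly the sum in the statement. The second incurs cost zero, since $S$ lies inside $z$. □

For the next two lemmas, fix distinct rows $i,r$ with $a_i\le a_r$. Let $f=c_i-c_r-\mu$, where $\mu$ is a median of $c_i-c_r$. By adding a sum matrix we may assume $c_r=0$ and $c_i=f$. The set $N=\{j:f_j\le0\}$ satisfies $b(N)\ge1/2\ge a_i$.

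**Lemma 3.2** *If $f$ has constant sign on a set $P$ of columns with $b(P)\le a_i$, then $\sum_{j\in P}b_j|f_j|\le2W$.*

*Proof.* By symmetry let $f>0$ on $P$, and put $\beta=b(P)$. If some $z\in N$ has $b_z\ge a_i$, apply Lemma 3.1 with $S=(i)$ and $Y=P$.

Otherwise there is a set $N'\subseteq N$ with $a_i-\beta/2\le b(N')\le2a_i-\beta$. Indeed, take a single column of size at least $a_i-\beta/2$ if $N$ has one, and otherwise take a minimal subset that reaches this size. The block $P\cup N'$ has length $L\in[a_i+\beta/2,\,2a_i]$. Sort it by non-increasing $f_j$, place it first, and let $f(t)$ be the value of $f$ at position $t$. Under the row ordering $(i,r,\dots)$, reversing the block lowers the cost by
$$\int_0^{L-a_i}\big(f(t)-f(L-t)\big)\,dt\ \ge\ \int_0^{\beta/2}f(t)\,dt\ \ge\ \frac12\sum_{j\in P}b_jf_j .$$
Here we used that the first integrand is non-negative, and that $f(L-t)\le0$ for $t<\beta/2\le b(N')$. The left side is at most $W$. □

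**Lemma 3.3** *The positive and negative parts of $f$ satisfy $\|f^+\|_{a_i}\le6W$ and $\|f^-\|_{a_i}\le6W$.*

*Proof.* By symmetry it suffices to treat $f^+$. The greedy maximizer in the definition of $\|f^+\|_{a_i}$ fills some columns completely and at most one column $p$ partially. The full columns contribute at most $2W$ by Lemma 3.2. It remains to show $\min\{a_i,b_p\}f_p\le4W$, where $f_p>0$. For $b_p\le a_i$ this is again Lemma 3.2, so let $b_p>a_i$.

If $N$ has a subset $Y$ with $a_i/2\le b(Y)\le a_r$, then Lemma 3.1 with $S=(i)$ and $z=p$ gives $a_if_p/2\le W$. Such a subset exists whenever all columns of $N$ have size at most $a_r$: take a single column of size at least $a_i/2$, or else a minimal subset that reaches this size.

So assume that some $q\in N$ has $b_q>a_r$. If $b_p\le a_r$, then Lemma 3.1 with $S=(i)$, $z=q$ and $Y=(p)$ gives $a_if_p\le W$. If $b_p>a_r$, apply the transposed Lemma 3.2 to the columns $p,q$ and to the singletons $\{i\}$ and $\{r\}$. For some number $\mu'$ it yields
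$$a_i|f_p-f_q-\mu'|\le2W\qquad\text{and}\qquad a_r|\mu'|\le2W.$$
Hence $a_if_p\le a_i(f_p-f_q)\le4W$. □

Call an instance *normalized* if one of its largest rows is zero and $0$ is a median of every row. Any instance can be normalized by adding a sum matrix. By Lemma 3.3, each non-zero row then has cost between $-6W$ and $6W$ in every feasible solution. Together with transposition, this proves the following theorem.

**Theorem 3.4** *Every instance satisfies $R(I)\le12(\min\{m,n\}-1)\,W(I)$.* □

## 4 The sharp constant

In this section we show that the construction of Section 2 is asymptotically the worst one. The constant $2/3$ arises in Lemma 4.3, which deals with rows that have disjoint sets of columns at their disposal. Lemma 4.4 reduces to this situation when enough columns are available, and Lemma 4.5 handles the opposite case.

If $W(I)=0$ then $R(I)=0$, so we assume that $W(I)=1$ and that $I$ is normalized. Put $k=\lfloor m^{1/9}\rfloor$, so that $k^8\le m/k$. Our goal is $R(I)\le\frac23m+O(m/k)$, and by Theorem 3.4 we may assume $k\ge8$. All hidden constants are absolute.

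**Observation 4.1** *Let $\|f\|_u\le\gamma$ with $\gamma>0$. Then $E=\{j:|f_j|>\gamma/u\}$ has size $b(E)<u$. Moreover, there are numbers $e_j\ge0$ with sum at most $\gamma$ such that*
$$\sum_jy_j|f_j|\le\frac{\gamma}{u}\sum_jy_j+e(Z)$$
*whenever $0\le y\le b$ is supported on $Z$. Here $e(Z)=\sum_{j\in Z}e_j$.*

*Proof.* If $b(E)\ge u$, then placing mass $u$ on $E$ gives $\|f\|_u>\gamma$. Put $e_j=b_j|f_j|$ on $E$, and $e_j=0$ elsewhere. □

Our first goal is to create nine large rows, which we call *walls*. Put $h=4k^2$ and $\delta=1/(kh^2)$. We perform the following step nine times, where $\alpha$ is the largest size of a row that has not yet been used.

- Suppose that some interval $[u,(1+\delta)u]$ with $u\ge\alpha/(2k)$ contains the sizes of $h$ unused rows. Then we merge these $h$ rows into a wall. Its size is their total size, which is at least $2k\alpha$. Its cost vector is the arithmetic mean of their cost vectors.
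- Otherwise a largest unused row becomes a wall. In this case only $O(h\delta^{-1}\log k)=O(k^8)$ unused rows are larger than $\alpha/(2k)$.

Let $I'$ be the resulting instance, and call its other rows *ordinary*. Every wall is at least as large as every ordinary row. Let row $0$ be a largest wall, and let $\omega$ be the smallest size of a wall. An ordinary row is *small* if its size is at most $\omega/(2k)$. By construction, all but $O(k^8)$ rows of $I'$ are small. Since the sizes add up to $1$, we get
$$1/a_0=O(m/k). \tag{2}$$

**Lemma 4.2** *We have $R(I)\le R(I')+O(k^2)$ and $W(I')=O(1)$. Moreover, there are numbers $e_j\ge0$ with sum $O(1)$ such that the Northwest corner costs in $I'$ have the following properties.*

*(i) Reordering the columns inside some blocks of consecutive columns, with union $Z$, changes the cost by at most $1+O(1/k+e(Z))$.*

*(ii) Reordering the rows so that every wall keeps its interval changes the cost by at most $1$.*

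*Proof.* Consider a wall merged from a set $U$ of rows with sizes in $[u,(1+\delta)u]$. Put $\hat c_j=\frac1h\sum_{r\in U}|c_{r,j}|$. Lemma 3.3 gives $\|c_r\|_{a_r}\le12$, and hence $\|\hat c\|_u\le12$. Merging the rows of a feasible solution therefore changes its cost by $O(1)$ per member of $U$. This proves the bound on $R(I)$.

Given orderings for $I'$, replace every merged wall by its members in uniformly random order. We compare the cost in $I'$ with the expected cost in $I$. Measured from the start of the wall, the $l$th inner boundary lies in $[lu,l(1+\delta)u]$. These $h-1$ intervals are disjoint, since $\delta h<1$, and their total length is at most $\delta h^2u=u/k$.

A point of the wall outside these intervals is always covered by the same place in the random order. So each member covers it with probability $1/h$, and the two cost densities agree there. A point inside one of the intervals is covered by one of two fixed places. So each member covers it with probability at most $2/h$, and if the point lies in column $j$, the densities differ by at most $\hat c_j$.

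The total error is thus $O(1)$, which gives $W(I')=O(1)$. In (ii) the error does not change. In (i) it changes only at positions occupied by $Z$, and Observation 4.1 for the vectors $\hat c$ bounds this change by $O(1/k+e(Z))$. □

From now on all notation refers to $I'$, normalized so that $c_0=0$. The normalization does not affect Lemma 4.2. Lemma 3.3 gives
$$\|c_i\|_{a_i}=O(1)\quad\text{for every row } i. \tag{3}$$
By Observation 4.1 we can increase the numbers $e_j$, keeping their sum $O(1)$, so that every wall $r$ satisfies
$$\sum_jy_j|c_{r,j}|=O\Big(\frac1\omega\sum_jy_j+e(Z)\Big)\quad\text{for all $0\le y\le b$ supported on $Z$.} \tag{4}$$
A column is *short* if its size is at most $a_0/4$.

**Lemma 4.3** *Let $G$ be a set of at most $k$ small rows. Let $Z_i$ $(i\in G)$ be pairwise disjoint sets of short columns with $b(Z_i)\ge2a_i$. Let $w_i$ be the difference between the largest and the smallest cost of shipping the supply of row $i$ into $Z_i$, where column $j$ accepts at most $b_j$. Then*
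$$\sum_{i\in G}w_i\le\tfrac23|G|+O(1).$$

*Proof.* Sort $Z_i$ by non-increasing $c_{i,j}$. The most expensive shipment fills a prefix $P_i$ with $b(P_i)<a_i$ and ends in the next column $p_i$. The cheapest shipment similarly fills a suffix $Q_i$ with $b(Q_i)<a_i$ and ends in the preceding column $q_i$. As $b(Z_i)\ge2a_i$, column $p_i$ does not come after $q_i$. We delete the columns between them, which leaves $w_i$ unchanged. Now $Z_i$ is a block $(P_i,p_i,q_i,Q_i)$, where $p_i$ and $q_i$ may be the same column. Its length is at most $2a_i+a_0/2\le a_0$.

Call row $i$ *wide* if $p_i\ne q_i$ and both columns have size at least $\omega$, and *narrow* otherwise. Fix distinct rows $i,i'\in G$ of the same kind, and put $s=a_{i'}$. We write $\varepsilon$ for any term of order $O(1/k+e(Z_i)+e(Z_{i'}))$.

Place $Z_i$ at the left end, $Z_{i'}$ at the right end, and the other columns between them in a fixed order. Each of the two blocks can have its expensive end pointing inward or outward. For a row ordering $\sigma$, let $\lambda(\sigma)$ be the change in cost when the left block is turned from inward to outward. Define $\rho(\sigma)$ likewise for the right block. Neither change depends on the orientation of the other block, so Lemma 4.2(i) yields
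$$|\lambda(\sigma)|+|\rho(\sigma)|\le1+\varepsilon. \tag{5}$$
Let $B$ be an ordering of the rows other than $0,i,i'$, to be chosen below. We use
$$\sigma_1=(i,0,B,i'),\qquad
\sigma_2=\begin{cases}(i,i',0,B)&\text{for wide rows,}\\ (i,0,i',B)&\text{for narrow rows.}\end{cases}$$

*The left end.* The left block never reaches beyond row $0$. Hence
$$\lambda(\sigma_1)=w_i,\qquad \lambda(\sigma_2)\ge w_i-\chi(i,i'), \tag{6}$$
where $\chi(i,i')=0$ for narrow rows and $\chi(i,i')=a_{i'}|c_{i',p_i}-c_{i',q_i}|$ for wide rows. Indeed, in the wide case $a_i+s\le\omega$, so under $\sigma_2$ row $i'$ lies inside $p_i$ in one orientation and inside $q_i$ in the other.

For fixed wide $i$, apply Lemma 3.1 with $r=0$, $z=q_i$ and $Y=(p_i)$. Take for $S$ first the rows $l\in G$ with $c_{l,p_i}\ge c_{l,q_i}$, and then the other rows of $G$. Since $a(G)\le\omega/2$, this gives
$$\sum_{i'}\chi(i,i')=O(1). \tag{7}$$

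*The right end.* Write $Z_{i'}=(P,p,q,Q)$ and $L=b(Z_{i'})$. For $0<t<L$, let $j^+(t)$ be the column at distance $t$ from the right end in the outward orientation. In the inward orientation this column is $j^-(t)=j^+(L-t)$. Put $D(r,t)=c_{r,j^+(t)}-c_{r,j^-(t)}$ for $t<L$, and $D(r,t)=0$ for $t\ge L$. Let $r(t)$ be the row of $B$ at distance $t$ from the right end of $B$. Then
$$\rho(\sigma_1)=w_{i'}+\int_0^{a(B)}D(r(t),t+s)\,dt,\qquad
\rho(\sigma_2)\le\int_0^{a(B)}D(r(t),t)\,dt. \tag{8}$$
For wide rows the second relation is an equality, since $i'$ does not meet the right block under $\sigma_2$. For narrow rows we must check that $i'$ contributes at most zero. It occupies distances $t\ge a(B)\ge8\omega>\omega+s$. For such $t<L$ we have $j^+(t)\notin P$ and $j^-(t)\notin Q$. So $D(i',t)>0$ would require $p\ne q$, $j^+(t)=p$ and $j^-(t)=q$. This forces $b_p,b_q\ge\omega$, which is impossible for a narrow row.

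Put $t_1=b(P)+b_p$. The pair $(j^+(t),j^-(t))$ can change only in $[0,s]$, at $t_1$, at $L-t_1$, and in $[L-s,L]$. The two integrands in (8) therefore agree outside the four *windows*
$$[0,s],\qquad[t_1-s,t_1],\qquad[L-t_1-s,L-t_1],\qquad[L-2s,L].$$

We choose $B$ so that no ordinary row overlaps a window. Build $B$ from its right end, and process the windows by increasing starting point. For each window, append ordinary rows as long as this is possible without passing its starting point, and then append two walls. If an ordinary row was left over, then the first wall passes the starting point, because it is at least as large as that row. The second wall then passes the end of the window, because $\omega\ge2s$. So all later ordinary rows avoid this window. After the fourth window, append the remaining ordinary rows. This uses exactly the eight walls other than row $0$.

The windows have total length at most $5s=O(\omega/k)$. By (4), the two integrals in (8) differ by at most $\varepsilon$, and hence
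$$\rho(\sigma_1)-\rho(\sigma_2)\ge w_{i'}-\varepsilon. \tag{9}$$

*Averaging.* By (5) we have $\lambda(\sigma_1)+\rho(\sigma_1)+\lambda(\sigma_2)-\rho(\sigma_2)\le2+\varepsilon$. With (6) and (9) this becomes
$$2w_i+w_{i'}\le2+\varepsilon+\chi(i,i').$$
Suppose that there are $g\ge2$ rows of one kind, and average over their ordered pairs. By (7) and the disjointness of the sets $Z_i$, three times their mean value of $w_i$ is at most $2+O(1/k+1/g)$. As $g\le k$, their sum is at most $\frac23g+O(1)$. For $g=1$ the same bound follows from (3). Adding the two kinds completes the proof. □

We now fix basic feasible solutions $x^+$ and $x^-$ of $I'$ with maximum and minimum cost, and put
$$d_i=\sum_jc_{i,j}(x^+_{i,j}-x^-_{i,j}).$$
Then $R(I')=\sum_id_i$, and $|d_i|=O(1)$ by (3).

Row $i$ *uses* column $j$ if $x^+_{i,j}+x^-_{i,j}>0$. A column is a *hub* if it is not short or if more than $k$ rows use it. The support of a basic solution is a forest, so its column degrees satisfy $\sum_j(\deg j-1)\le m-1$. Together with (2), this shows that there are $O(m/k)$ hubs.

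A small row $i$ is called *rich* if
$$\sum_{j\text{ short}}\min\{1,b_j/a_i\}\ge10k^2,$$
and *poor* otherwise.

**Lemma 4.4** *If there are $M$ rich rows, then their values $d_i$ sum to at most $\frac23M+O(m/k)$.*

*Proof.* We may assume $M\ge m/k$. Let $\alpha$ be the largest size of a rich row, and give each short column the *weight* $\min\{1,b_j/\alpha\}$. The total weight is at least $10k^2$, and a set of weight $v$ has size at least $v\alpha$.

For a rich row $i$, let $\nu_i$ be the largest number such that the short columns with $c_{i,j}\ge\nu_i$ have weight at least $9k$. The short columns with $c_{i,j}>\nu_i$ then have weight less than $9k$. Put $\gamma_{i,j}=\max\{0,c_{i,j}-\nu_i\}$ for all columns $j$, so that
$$\sum_jc_{i,j}x^+_{i,j}\le a_i\nu_i+\sum_j\gamma_{i,j}x^+_{i,j}. \tag{10}$$
The columns with $c_{i,j}\le\nu_i$ have size at least $a_i$. Hence (3) gives $\nu_i\ge-O(1/a_i)$, and therefore $\|\gamma_i\|_{a_i}=O(1)$. We make the symmetric definitions for $x^-$ by negating all costs. Every estimate below applies to both versions.

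*Hubs contribute little to (10).* Fix a hub $j$. Let $S$ be a non-empty set of at most $k$ rich rows with $\gamma_{i,j}>0$ and with $a(S)\le b_j$. The short columns $l$ with $c_{i,l}\le\nu_i$ for all $i\in S$ do not include $j$, and they have weight at least $10k^2-9k^2\ge k$. So they contain a minimal subset $Y$ with $b(Y)\ge a(S)$, and this subset has $b(Y)\le\omega/2+a_0/4\le a_0$. Lemma 3.1 with $r=0$ and $z=j$ gives
$$\sum_{i\in S}a_i\gamma_{i,j}=O(1). \tag{11}$$

Regard the rich rows with $a_i\le b_j$ and $\gamma_{i,j}>0$ as knapsack items, with volume $\max\{a_i/b_j,1/k\}\le1$ and profit $a_i\gamma_{i,j}$. By (11), every set of volume at most $1$ has profit $O(1)$. The fractions $x^+_{i,j}/a_i$ form a fractional packing of volume at most
$$V_j=1+\frac1k\sum_ix^+_{i,j}/a_i.$$
Rounding up the greedy fractional packing gives a set of volume at most $V_j+1$ with at least the same profit. This set splits into $O(V_j)$ sets of volume at most $1$. So these rows have $\sum_i\gamma_{i,j}x^+_{i,j}=O(V_j)$.

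A rich row with $a_i>b_j$ has $\gamma_{i,j}=O(1/b_j)$, so all such rows add only $O(1)$. As $\sum_jx^+_{i,j}/a_i=1$ for every $i$, all hubs together contribute $O(m/k)$ to the sums $\sum_j\gamma_{i,j}x^+_{i,j}$ of the rich rows.

*Shared columns contribute little.* Partition the rich rows at random into $\lceil M/k\rceil$ groups of size at most $k$. If row $i$ uses a non-hub column, then another row of its group uses that column with probability $O(k^2/M)$. Since $\sum_j\gamma_{i,j}x^+_{i,j}=O(1)$, these shared terms have expected total $O(k^2)$. Fix a partition for which their total over both versions is $O(k^2)$. Call a column *private* to $i$ if it is not a hub and $i$ is the only row of its group that uses it.

*Constructing the sets $Z_i$.* Fix a group. For each of its rows $i$, greedily ship at most $a_i$ into the private columns with $\gamma_{i,j}>0$, so as to maximize the total $\gamma_i$-value. The support of this shipment has weight at most $2$. Put it into $Z_i$, and do the same for the symmetric version. The resulting sets are pairwise disjoint and have total weight at most $4k$.

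Next we add to each $Z_i$, one after the other, two *filler* sets of weight between $1$ and $2$. They consist of short columns that have not yet been taken in this group. The first filler has $c_{i,j}\ge\nu_i$, and the second satisfies the symmetric condition. This is possible, since weight at least $9k$ is eligible and weight at most $8k$ is ever taken. Each filler has size at least $a_i$, so $b(Z_i)\ge2a_i$.

Completing the greedy shipment inside the first filler gives a shipment of cost at least
$$a_i\nu_i+\sum_{j\text{ private to }i}\gamma_{i,j}x^+_{i,j}.$$
The symmetric bound holds for the cheapest shipment. Comparing with (10), we obtain $\sum d_i\le\sum w_i+O(m/k)$, with both sums over the rich rows. Now apply Lemma 4.3 to each of the $O(m/k)$ groups. □

**Lemma 4.5** *If there are $M$ poor rows, then their values $d_i$ sum to at most $\frac12M+O(m/k)$.*

*Proof.* We may assume $M\ge m/k\ge k^8$. Let $\alpha$ be the smallest size of a poor row. A column is *tiny* if it is not a hub and its size is less than $\alpha$. By the definition of poor rows, the tiny columns have total size less than $10k^2\alpha$, and there are only $O(m/k)$ other columns.

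Let $z$ be a largest column. Then $b_z\ge\alpha$, since otherwise all columns are short and $1<10k^2\alpha\le10k^2/M$, a contradiction. Put $g_{i,j}=c_{i,j}-c_{i,z}$. Then $d_i=\sum_jg_{i,j}(x^+_{i,j}-x^-_{i,j})$. By (3), every poor row satisfies
$$\|g_i\|_\alpha=O(1),\qquad\text{and hence}\qquad\sum_{j\text{ tiny}}b_j|g_{i,j}|=O(k^2). \tag{12}$$

For a column $j\ne z$, the transposed Lemma 3.3 gives a number $\mu$ such that $\sum_iy_i|g_{i,j}-\mu|=O(1)$ whenever $0\le y\le a$ and $\sum_iy_i\le b_j$. Since $g_{0,j}=0$, we get $|\mu|\min\{a_0,b_j\}=O(1)$. Therefore $\sum_i|g_{i,j}|x^{\pm}_{i,j}=O(1+b_j/a_0)$. By (2), the columns that are not tiny contribute $O(m/k)$ in total.

Let $T_i$ be the set of tiny columns used by the poor row $i$, and put
$$\theta(i',i)=\sum_{j\in T_i}b_j|g_{i',j}|.$$
It remains to bound $\sum_i\theta(i,i)$. A tiny column is used by at most $k$ rows. Hence $\sum_ib(T_i)\le10k^3\alpha$, and by (12) every poor row $i'$ satisfies
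$$\sum_i\theta(i',i)=O(k^3). \tag{13}$$
At most $10k^4$ poor rows have $b(T_i)>\alpha/k$. By (12) they contribute $O(k^6)$, and we discard them.

Take four of the remaining poor rows, and name them $1,2,3,4$. Put $f=g_1-g_2$ and $f'=g_3-g_4$, and let $B$ be an ordering of all other rows of $I'$. For a column ordering $\tau$, let $\Delta(\tau)$ be the cost under $(1,2,B,4,3)$ minus the cost under $(2,1,B,3,4)$. Lemma 4.2(ii) gives $|\Delta(\tau)|\le1$. If $\tau(t)$ is the column at position $t$, then
$$\Delta(\tau)=\int_0^1\big(\psi(t)f_{\tau(t)}+\psi'(t)f'_{\tau(t)}\big)\,dt.$$
Here $\psi=\mathbf 1_{[0,a_1]}-\mathbf 1_{[a_2,a_1+a_2]}$, and $\psi'$ is the corresponding function for rows $3,4$, measured from the right end. We have $(\psi,\psi')=(1,0)$ on $(0,\alpha)$ and $(\psi,\psi')=(0,1)$ on $(1-\alpha,1)$.

The set $T=T_1\cup\dots\cup T_4$ has size at most $4\alpha/k\le\alpha/2$. By Observation 4.1, there is a set $E$ with $b(E)<\alpha/2$ outside of which $|f_j|+|f'_j|=O(1/\alpha)$. Let $Y$ be an ordering of the columns outside $T$ that begins with $E\setminus T$. Put $X=\{j\in T:f_j\ge f'_j\}$ and $X'=T\setminus X$, and consider
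$$\Delta(X,Y,X')-\Delta(X',Y,X)\le2.$$
The columns of $T$ contribute exactly $\sum_{j\in T}b_j|f_j-f'_j|$ to the left side. The columns of $E\setminus T$ lie in $[0,\alpha]$ in both orderings, and contribute zero. All other columns are shifted by a common distance of at most $4\alpha/k$. Since $\psi$ and $\psi'$ have total variation at most $4$, these columns contribute $O(1/k)$. Thus
$$\sum_{j\in T}b_j|g_{1,j}-g_{2,j}-g_{3,j}+g_{4,j}|\le2+O(1/k).$$

For $j\in T_l$, the triangle inequality gives $\sum_{l'=1}^4|g_{l',j}|\le|f_j-f'_j|+2\sum_{l'\ne l}|g_{l',j}|$. Hence
$$\sum_{l=1}^4\theta(l,l)\le2+O(1/k)+2\sum_{l'\ne l}\theta(l',l).$$
Average this over all ordered quadruples of distinct remaining rows. By (13), the mean of $\theta(i,i)$ is at most $\frac12+O(1/k+k^3/M)=\frac12+O(1/k)$. □

The $O(k^8)$ rows of $I'$ that are not small contribute $O(k^8)=O(m/k)$ to $R(I')$. Lemmas 4.2, 4.4 and 4.5 therefore give $R(I)\le\frac23m+O(m/k)$. Together with transposition and Theorem 2.2, we arrive at the main result.

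**Theorem 4.6** *Every $m\times n$ instance with positive supplies and demands satisfies*
$$R(I)\le\left(\tfrac23\ell+O(\ell^{8/9})\right)W(I),\qquad\text{where }\ell=\min\{m,n\}.$$
*For $m\ge3$ and $n\ge2m-2$, the supremum of $R(I)/W(I)$ over all such instances whose cost matrix is not a sum matrix is $\frac23m+O(m^{8/9})$. The hidden constants are absolute.* □

## 5 Conclusions

The sum matrix theorem of Klinz and Woeginger is stable, uniformly in the supplies and demands. The price is a factor of $(2/3+o(1))m$, and for $n\ge2m-2$ this price is unavoidable. With three indices, even a spread of zero does not force a range of zero.

Two questions remain open. First, can the error term $O(m^{8/9})$ be replaced by $O(1)$? Second, our lower bound needs about twice as many sinks as sources, and we do not know the best constant for square instances.
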